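# The Number of Policy Evaluations Needed for Linear-Quadratic Mean-Field Control with Singular Mean Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many policy evaluations are needed to solve an infinite-horizon linear-quadratic mean-field control problem with positive definite weights and unknown drift matrices. An evaluation returns, exactly, the mean trajectories and the two objective functions used in the policy iteration of Li, Li and Xu. Their convergence theorem requires an invertible mean diffusion matrix. We treat the singular case, with $n$ states and corank $1\le d<n$. Given a ball of stabilizers, $2nd+3n+3$ random evaluations determine the optimal control almost surely. For $n\ge16$ and $d\ge4$, every adaptive randomized method needs $\Omega(nd)$ evaluations in the worst case to reach sufficiently high accuracy, even with a single input. With at least $n/2$ inputs, this lower bound holds for every prescribed approximation factor. With at least $n-d$ inputs, exact solution takes $(1+o(1))nd$ evaluations as $d\to\infty$ and $d/n\to0$. The bounds do not count computation, and the lower bounds do not cover methods that inspect individual sample paths.

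## I. Introduction

In mean-field control (MFC), the dynamics and the cost depend on expectations of the state and the control. Yong [1] solved the linear-quadratic (LQ) problem by a pair of Riccati equations. Huang *et al.* [2] treated the infinite horizon, where these become generalized algebraic Riccati equations (GAREs) for two matrices $P$ and $\widehat P$. When the expectations are conditional on the initial time, the problem is time-inconsistent, and Yong [3] studied its pre-commitment solution.

Reinforcement learning (RL) seeks the optimal control without a complete model. Vrabie *et al.* [4] implemented policy iteration without the drift matrix, and Li *et al.* [5] extended this to Itô systems. The work closest to the present paper is that of Li, Li and Xu [6], who treated MFC-LQ problems with conditional expectations. They obtain $\widehat P$ from the cost functional and $P$ from an *auxiliary function*, the cost of the fluctuation $X-\mathbb E_t[X]$. Their Theorem 3.4 proves convergence provided that the mean diffusion matrix $\widehat C+\widehat D\widehat K$ is invertible at every step.

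This hypothesis comes from the conditional expectation. The fluctuation starts from zero for every initial state, even a random one, and only the mean diffusion excites it. Suppose that $[\widehat C\ \ \widehat D]$ has rank $n-d<n$, as happens when $\widehat C=O$ and there are fewer inputs than states. Then the hypothesis fails for every gain, and $d$ rows and columns of the matrix being evaluated are invisible. Each evaluation can still return $(n-d)(n-d+1)/2$ entries, so for small $d$ one might expect a few extra evaluations to repair the loss. We show that the loss can always be repaired, but that in the worst case this costs about one evaluation per invisible entry.

Known lower bounds for LQ learning concern other resources, such as regret under noise in Simchowitz and Foster [7] and the cost of unstable exploration in Chen and Hazan [8]. Dorn *et al.* [9] recently obtained tight bounds for minimizing a quadratic from exact values. There each answer is linear in the unknown data, whereas a policy evaluation is nonlinear in the drift. This difference matters: Krieg *et al.* [10] showed that $\lceil\log_2N\rceil+1$ adaptive continuous measurements locate a vector in $\mathbb R^N$ to any accuracy. Counting unknowns therefore does not prove a lower bound. We know of no earlier bound on the number of evaluations in the singular case.

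Let $m$ be the number of inputs and $1\le d<n$. Assume that the weights are positive definite and that a ball of stabilizers is given. Our contributions are the following.

(i) *Algorithm Aspect:* For every $m\ge1$, $2nd+3n+3$ nonadaptive random evaluations determine the optimal control almost surely. If $d\le n/2$, then $n(d+5\ln d+8)$ suffice. The invertibility hypothesis of [6] can thus be removed with no new kind of observation.

(ii) *Lower Bound Aspect:* Let $n\ge16$. If $d\ge4$, then $nd/768$ evaluations are necessary for sufficiently high accuracy, even when $m=1$ and a gain has only $n$ entries. If $d\ge3$ and $m\ge n/2$, then $nd/24$ are necessary for any fixed approximation factor.

(iii) *Sharpness Aspect:* If $m\ge n-d$, exact solution requires $d(n-d)$ evaluations. For such $m$, the leading term $nd$ in (i) is optimal when $1\ll d\ll n$. All the lower bounds persist if the method may choose a new weight matrix in the auxiliary function at every evaluation.

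These results concern information only. Our algorithm solves polynomial systems and is not claimed to be efficient. The accuracy in the single-input bound and the conditioning needed for a given approximation factor are not quantified. Methods that record more about the sample paths, such as that of Bian *et al.* [11], lie outside the model.

Section II defines the model, Section III proves the upper bounds, and Section IV constructs the examples behind the lower bounds.

*Notation:* $\mathcal S^n$ is the space of symmetric $n\times n$ matrices, $|\cdot|$ is the Euclidean or Frobenius norm, and $\mathbf 1$ is a vector of ones. The unit vector of a coordinate $w$ is $e_w$. The Brownian motion $W$ is one-dimensional. For adapted processes, $\langle f,g\rangle=\mathbb E\int_0^\infty fg\,ds$ (componentwise when $f$ is a vector) and $\|f\|^2=\mathbb E\int_0^\infty|f|^2ds$. We write $\mathrm{vol}_k$ for $k$-dimensional Hausdorff measure. The constant $c$ may change from line to line.

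## II. Problem Formulation and Preliminaries

### A. Problem Formulation

Put $\bar X=\mathbb E_t[X]$, $\bar u=\mathbb E_t[u]$, $Y=X-\bar X$ and $\tilde u=u-\bar u$. The system of [6] is
$$dX=(AY+B\tilde u+\widehat A\bar X+\widehat B\bar u)\,ds+(CY+D\tilde u+\widehat C\bar X+\widehat D\bar u)\,dW,\qquad X(t)=x,$$
with $X\in\mathbb R^n$ and $u\in\mathbb R^m$.

**Problem (MFC-LQ).** Among square-integrable controls with square-integrable state, minimize
$$J=\mathbb E_t\int_t^\infty\big[Y^\top QY+2\tilde u^\top SY+\tilde u^\top R\tilde u+\bar X^\top\widehat Q\bar X+2\bar u^\top\widehat S\bar X+\bar u^\top\widehat R\bar u\big]ds.$$

Throughout, we assume the positive definite condition: $R>0$, $Q-S^\top R^{-1}S>0$, and likewise for the hatted weights. After conditioning, we may take $t=0$ and $x\in\mathbb R^n$. The value function is $V(x)$, and $J(x;K,\widehat K)\in[0,\infty]$ is the cost of the feedback $u=KY+\widehat K\bar X$. Define
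$$\mathcal V=\operatorname{range}[\widehat C\ \ \widehat D],\qquad d=n-\dim\mathcal V,$$
and assume $1\le d<n$.

### B. Stabilizers and Policy Evaluations

Let $A_K=A+BK$, $C_K=C+DK$, $Q_K=Q+S^\top K+K^\top S+K^\top RK$ and
$$\mathcal L_K(P)=A_K^\top P+PA_K+C_K^\top PC_K .$$
Let $\mathcal K(A)$ be the set of $K$ such that $\mathcal L_K(P)<0$ for some $P>0$. This is equivalent to mean-square stability of
$$dY=A_KY\,ds+C_KY\,dW,\qquad Y(0)=\xi. \tag{1}$$
A pair $(K,\widehat K)$ is a *stabilizer* if $K\in\mathcal K(A)$ and $\widehat A+\widehat B\widehat K$ is Hurwitz. We use the following facts from [12] and [6, Proposition 2.1 and Theorem 3.1].

- The set $\mathcal K(A)$ is open. It is connected, being a continuous image of the solution set of a linear matrix inequality.
- For $K\in\mathcal K(A)$, the operator $\mathcal L_K$ is invertible and $P_K:=-\mathcal L_K^{-1}(Q_K)>0$.
- If a stabilizer exists, the GAREs yield a stabilizer $(K^*,\widehat K^*)$ that is optimal for all $x$. It satisfies $E_{K^*}=O$, where $E_K=(R+D^\top P_KD)K+B^\top P_K+D^\top P_KC+S$.

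**Definition 2.1.** A *policy evaluation* at a stabilizer $(K,\widehat K)$ returns, exactly and for all $x\in\mathbb R^n$, the mean trajectory $\bar X$, the cost $J$, and the auxiliary function
$$\mathcal J_0(x)=\mathbb E\int_0^\infty Y^\top Q_KY\,ds .$$
At any other pair, it reports only that the pair is not a stabilizer.

Each iteration of Algorithm 1 in [6] uses one evaluation.

**Proposition 2.1.** *Suppose that all coefficients except $A$ and $\widehat A$ are known, and put $F=\widehat C+\widehat D\widehat K$. An evaluation at a stabilizer carries the same information as the pair $(\widehat A,F^\top P_KF)$.*

*Proof.* We have $\bar X(s)=e^{Gs}x$ with $G=\widehat A+\widehat B\widehat K$. Since $Y(0)=0$ and $\mathbb EY=0$, Itô's formula gives $\mathcal J_0(x)=\int_0^\infty\bar X^\top F^\top P_KF\bar X\,ds$. Thus $\mathcal J_0(x)=x^\top Mx$, where $G^\top M+MG=-F^\top P_KF$. Finally, $J-\mathcal J_0$ is determined by $\bar X$. ∎

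Let $\Phi_K(A)$ be the restriction of the quadratic form $P_K$ to $\mathcal V$. It is a rational function of $(K,A)$, and an evaluation at a stabilizer reveals nothing more about $A$. For almost every $\widehat K$, the graph of $\widehat K$ is transversal to $\ker[\widehat C\ \ \widehat D]$. Then $\operatorname{range}F=\mathcal V$, so all of $\Phi_K(A)$ is revealed.

**Definition 2.2.** A *method* receives all coefficients except $A$ and $\widehat A$. It also receives balls $\mathbb B$, $\widehat{\mathbb B}$ of positive radius such that every pair in $\mathbb B\times\widehat{\mathbb B}$ is a stabilizer. It evaluates $q$ pairs, which need not lie in these balls, and outputs a pair. Each choice is a Borel function of a random seed and the earlier answers.

For $\gamma\ge1$, a pair is *$\gamma$-optimal* if $J(x;K,\widehat K)\le\gamma V(x)$ for all $x$. Let $\mathsf N_\gamma=\mathsf N_\gamma(n,m,d)$ be the least $q$ for which some method outputs a $\gamma$-optimal pair with probability at least $1/2$ on every problem with these dimensions.

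A $1$-optimal pair generates the optimal control, and $\mathsf N_\gamma\le\mathsf N_1$.

### C. Semialgebraic Sets

We use the following standard facts [13], [14].

- Sets defined from semialgebraic sets by first-order formulas are semialgebraic. Every semialgebraic set is a finite union of connected analytic cells.
- Every semialgebraic family of nonempty sets has a semialgebraic selection.
- If the nonempty fibers of a semialgebraic map have dimension at most $j$, then its domain has dimension at most $j$ plus that of its image. Equality holds if they all have dimension $j$.
- Closure preserves dimension. Removing a closed semialgebraic set of codimension at least two does not disconnect a connected open set.
- Within a semialgebraic family, the following are uniformly bounded: the number of connected components; the number of critical values of a smooth function on a manifold; and $\mathrm{vol}_k$ of the members that have dimension at most $k$ and lie in the unit ball.

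## III. A Finite Evaluation Algorithm for the MFC-LQ Problem

We show that a first batch of evaluations leaves only $O(nd)$ degrees of freedom in $A$, and that each further evaluation removes one from the false candidates. Fix
$$(k,h)=(2,\,2nd),\qquad\text{or, if }d\le n/2,\qquad (k,h)=\big(2+\lceil\log_{5/4}d\rceil,\ n(d+2)\big). \tag{2}$$
Put $\mathsf s(j)=n+(n-1)+\dots+(n-j+1)$. The quadratic forms that vanish on $\mathcal V$ form a space of dimension $\mathsf s(d)\le nd$.

**Lemma 3.1.** *For every subspace $\mathcal H\subset\mathcal S^n$ of dimension $\mathsf s(d)$, there are $M_1,\dots,M_k\in\mathcal S^n$ such that*
$$\mathcal T_k=\{G\in\mathbb R^{n\times n}: G^\top M_i+M_iG\in\mathcal H\text{ for }i\le k\}$$
*has dimension at most $h$.*

*Proof.* Take $M_1=I$ and $M_2=\operatorname{diag}(1,\dots,n)$. A skew matrix that commutes with $M_2$ is zero, so $G\mapsto(G^\top M_i+M_iG)_{i=1,2}$ is injective. Hence $\dim\mathcal T_2\le2nd$.

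Now let $d\le n/2$. Given $\mathcal T_i$, consider the maps $\beta_M:\mathcal T_i\to\mathcal S^n/\mathcal H$, $G\mapsto G^\top M+MG$. Choose $M_{i+1}$ to maximize the rank, and call this rank $g$. Then $\mathcal T_{i+1}=\ker\beta_{M_{i+1}}$. As in Flanders [15], every $\beta_M$ maps $\mathcal T_{i+1}$ into the image of $\beta_{M_{i+1}}$; otherwise $\beta_{M_{i+1}+\theta M}$ would have larger rank for small $\theta\ne0$. So there is a space $\mathcal H'$ of dimension $\mathsf s(d)+g$ with
$$G^\top M+MG\in\mathcal H'\qquad\text{for all }G\in\mathcal T_{i+1},\ M\in\mathcal S^n. \tag{3}$$

Let $\Omega=\operatorname{diag}(\theta^2,\theta^4,\dots,\theta^{2^n})$. Property (3) also holds for the pair $(\Omega^{-1}\mathcal T_{i+1}\Omega,\ \Omega\mathcal H'\Omega)$, and hence for its limit in the Grassmannians as $\theta\to0$. Conjugation by $\Omega$ scales the off-diagonal entries by distinct nonzero powers of $\theta$. The first limit space is therefore spanned by diagonal matrices and off-diagonal matrix units.

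Suppose that these units occupy $j$ columns. Then $\dim\mathcal T_{i+1}\le nj+n$. By (3), the second limit space contains every symmetric matrix supported on those $j$ rows and columns, so $\mathsf s(j)\le\mathsf s(d)+g$.

Put $x_i=\dim\mathcal T_i-n(d+1)$, so that $x_{i+1}\le n(j-d)$. If $x_{i+1}>0$, then
$$x_i-x_{i+1}=g\ge\mathsf s(j)-\mathsf s(d)\ge\tfrac12(j-d)(n-d)\ge\tfrac14x_{i+1}.$$
Since $x_2\le nd$, we obtain $x_k\le n$. ∎

Call a matrix $A'$ *regular* for the gains $K_1,\dots,K_{kn+1}$ if the derivative of $(\Phi_{K_i})_{i\le kn+1}$ at $A'$ has a kernel of dimension at most $h+n+1$.

**Lemma 3.2.** *The true matrix $A$ is regular for almost every choice of $K_1,\dots,K_{kn+1}\in\mathbb B$.*

*Proof.* The minors of the derivative are rational in the gains, so it suffices to find one suitable tuple in $\mathcal K(A)$. Fix the optimal gain $K^*$ of $A$, and let $K=K^*+\theta e_1\xi^\top$ with $\theta$ small. For any drift near $A$, subtracting the two Lyapunov equations gives
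$$P_K-P_{K^*}=-\mathcal L_K^{-1}\big(\theta(\xi\alpha^\top+\alpha\xi^\top)+\theta^2\rho\,\xi\xi^\top\big), \tag{4}$$
where $\alpha=E_{K^*}^\top e_1$ and $\rho=e_1^\top(R+D^\top P_{K^*}D)e_1>0$. At the true drift, $\alpha=0$.

Write $\partial_G$ for the derivative with respect to the drift at $A$ in direction $G$. Among the $G$ with $\partial_G\Phi_{K^*}=0$, the conditions $\partial_G\alpha=0$ and $\partial_G\rho=0$ define a subspace $\mathcal T$ of codimension at most $n+1$. Put $M_\xi=-\mathcal L_{K^*}^{-1}(\xi\xi^\top)$. For $G\in\mathcal T$, (4) gives
$$\lim_{\theta\to0}\theta^{-2}\partial_G\Phi_K=-\rho\,\mathcal L_{K^*}^{-1}(G^\top M_\xi+M_\xi G)\big|_{\mathcal V}.$$
This vanishes exactly when $G^\top M_\xi+M_\xi G$ lies in $\mathcal H=\mathcal L_{K^*}\{P:P|_{\mathcal V}=0\}$.

Apply Lemma 3.1 to $\mathcal H$. Diagonalizing $\mathcal L_{K^*}(M_i)$ expresses each $M_i$ as a linear combination of $n$ matrices $M_\xi$. For these $kn$ vectors $\xi$, the limit maps have a common kernel of dimension at most $h$ in $\mathcal T$. The same is true for small $\theta\ne0$. The corresponding $kn$ gains, together with $K^*$, form the required tuple. ∎

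The evaluations need not identify $A$. We must therefore show that any drift that cannot be distinguished from $A$ yields the correct control. The next lemma handles unstable modes that might escape observation.

**Lemma 3.3.** *Let $\mathcal K(A)\neq\emptyset$. Let $\mathcal N$ be the set of $K$ for which some nonzero $P\ge0$ satisfies $\mathcal L_K(P)=O$ and $P\mathcal V=0$. Then $\mathcal N$ has codimension at least two in $\mathbb R^{m\times n}$.*

*Proof.* Let $U_K$ be the smallest subspace that contains $\mathcal V$ and is invariant under $A_K$ and $C_K$. If $P$ is as in the statement and $P\xi=0$, then $\xi^\top\mathcal L_K(P)\xi=0$ gives $PC_K\xi=0$. Then $\mathcal L_K(P)\xi=0$ gives $PA_K\xi=0$. Hence $PU_K=0$.

Call $\{K':K'=K\text{ on }U_K\}$ the *leaf* of $K$. On a leaf, $U=U_K$ is constant, and $\mathcal L_{K'}$ acts on $\mathcal P_U=\{P\in\mathcal S^n:PU=0\}$. The determinant of this action is a polynomial on the leaf that vanishes on $\mathcal N$.

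This polynomial is not zero. Take $K_0$ and $P_0>0$ with $\mathcal L_{K_0}(P_0)<0$. Let $\Pi$ be the $P_0$-orthogonal projection with kernel $U$, and put $K'=K+(K_0-K)\Pi$. For $\xi=\Pi\xi\ne0$,
$$\xi^\top\mathcal L_{K'}(\Pi^\top P_0\Pi)\,\xi\le\xi^\top\mathcal L_{K_0}(P_0)\,\xi<0 .$$
Thus $K'$ stabilizes the quotient system on $\mathbb R^n/U$, and $\mathcal L_{K'}$ is invertible on $\mathcal P_U$. It follows that $\mathcal N$ has codimension at least one in each set $\mathcal G_j=\{K:\dim U_K=j\}$.

Unless $j$ is maximal, $\mathcal G_j$ lies in a proper algebraic set. It remains to show that $\mathcal N$ misses $\mathcal G_j$ for maximal $j$. We adapt Heymann's argument [16]. For $K\in\mathcal G_j$, choose a basis $\xi_1,\dots,\xi_j$ of $U_K$ in which each vector lies in $\mathcal V$ or is the image of an earlier one under $A_K$ or $C_K$. If $K'$ agrees with $K$ on $\xi_1,\dots,\xi_{j-1}$, then $U_{K'}\supseteq U_K$, and maximality gives equality. Since $K'\xi_j$ is arbitrary, $U_K$ contains the ranges of $B$ and $D$. The action on $\mathcal P_{U_K}$ is then independent of the gain, so it is invertible by the preceding paragraph. ∎

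**Proposition 3.1.** *Suppose that $\mathbb B\subset\mathcal K(A')$ and $\Phi_K(A')=\Phi_K(A)$ for all $K\in\mathbb B$. Then the optimal stabilizer for $(A',\widehat A)$ is $1$-optimal for $(A,\widehat A)$.*

*Proof.* By rationality, $\Phi_K(A')=\Phi_K(A)$ on $\mathcal D=\mathcal K(A)\cap\mathcal K(A')$. By Lemma 3.3, the open set $\mathcal O=\mathcal K(A')\setminus\overline{\mathcal N}$ is connected and dense in $\mathcal K(A')$. Its subset $\mathcal O\cap\mathcal K(A)$ is open and nonempty. We show that it is closed in $\mathcal O$.

Let $K_i\to K\in\mathcal O$ with $K_i\in\mathcal D$. The forms $\Phi_{K_i}(A)=\Phi_{K_i}(A')$ are bounded. If $P_{K_i}(A)$ were unbounded, a limit point of $P_{K_i}/|P_{K_i}|$ would show that $K\in\mathcal N$. So a subsequence converges to some $P\ge0$ with $\mathcal L_K(P)=-Q_K<0$. This strict inequality forces $P>0$, and hence $K\in\mathcal K(A)$.

Thus $\mathcal D$ is dense in $\mathcal K(A')$ and, by symmetry, in $\mathcal K(A)$. The two problems have equal costs at all stabilizers with $K\in\mathcal D$, so their value functions agree. Let $(K',\widehat K')$ be optimal for $A'$, and take $K_i\in\mathcal D$ tending to $K'$. Second moments at each time are continuous in the gain. Fatou's lemma therefore gives, for the true drift, $J(x;K',\widehat K')\le\lim J(x;K_i,\widehat K')=V(x)$. ∎

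**Algorithm 1** (Finite evaluation method for Problem (MFC-LQ)).

1. **Initialization:** Put $q=h+(k+1)n+3$. Draw $K_1,\dots,K_q\in\mathbb B$ and $\widehat K\in\widehat{\mathbb B}$ uniformly and independently.
2. **Policy Evaluation:** Evaluate each $(K_i,\widehat K)$ to obtain $\widehat A$ and $\Phi_{K_i}(A)$.
3. **Selection:** Find $A'$ that is regular for $K_1,\dots,K_{kn+1}$ and satisfies $\mathbb B\subset\mathcal K(A')$ and $\Phi_{K_i}(A')=\Phi_{K_i}(A)$ for all $i\le q$.
4. **Output:** Return the optimal stabilizer for $(A',\widehat A)$.

**Theorem 3.1.** *Algorithm 1 returns a $1$-optimal pair almost surely. Hence, for all $m\ge1$ and $1\le d<n$,*
$$\mathsf N_1\le2nd+3n+3,\qquad\text{and}\qquad\mathsf N_1\le n(d+5\ln d+8)\quad\text{if }d\le n/2 .$$

*Proof.* Step 3 is a semialgebraic selection. By Lemma 3.2, $A$ almost surely satisfies its conditions. The regular candidates that match the first $kn+1$ answers form a semialgebraic set. Its dimension is at most $h+n+1$, because the tangent spaces of its cells lie in the kernel of the derivative.

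We finish with the dimension argument of Sontag [17]; see also [18]. Call a candidate *false* if $\Phi_K(A')\ne\Phi_K(A)$ for some $K\in\mathbb B$. Split the surviving false candidates into finitely many connected analytic cells, and pick one point in each. Almost surely the next gain rejects all these points. By analyticity, the dimension of the set of surviving false candidates then drops. After the remaining $h+n+2$ evaluations none survives, and Proposition 3.1 applies. The two bounds follow from (2). ∎

## IV. Lower Bounds for the MFC-LQ Problem

### A. Adaptive Semialgebraic Queries

Let $a$ be uniformly distributed in the open unit ball $\mathcal B\subset\mathbb R^N$. A *query scheme* is a semialgebraic family of open sets $O_\kappa\subset\mathcal B$ and smooth functions $f_\kappa:O_\kappa\to\mathbb R$. The query $\kappa$ returns $f_\kappa(a)$ if $a\in O_\kappa$, and the symbol $*$ otherwise. A *strategy* chooses $q$ queries and then an estimate $\hat g$, each as a Borel function of the earlier answers. Let $\Pi(a)$ be the orthogonal projection onto the complement of the gradients $\nabla f_\kappa(a)$ of those queries that returned numbers.

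**Lemma 4.1.** *Let $\{g_\lambda\}$ be a semialgebraic family of smooth functions on $\mathcal B$. There is a constant $c$, depending only on this family, the scheme and $q$, such that*
$$\mathbb P\big(|g_\lambda(a)-\hat g|\le\delta,\ |\Pi(a)\nabla g_\lambda(a)|\ge r\big)\le c\,\delta/r \tag{5}$$
*for every strategy, every $\lambda$ and all $\delta,r>0$. In particular, if $q<N$, every estimate $\hat a$ of $a$ satisfies*
$$\mathbb P(|\hat a-a|\le\delta)\le c\,\delta. \tag{6}$$

*Proof.* We prove a more general bound by induction on $q$. Let $M$ range over a semialgebraic family of smooth $j$-dimensional submanifolds of $\mathcal B$. Let $\Pi(a)$ project onto the vectors of $T_aM$ that are orthogonal to the gradients. We claim that the subset $\mathcal E$ of $M$ described in (5) has $\mathrm{vol}_j(\mathcal E)\le c\delta/r$, with $c$ uniform over the family. It is empty if $j=0$.

For $q=0$, apply the coarea formula to $g_\lambda$. The regular parts of its level sets have uniformly bounded $\mathrm{vol}_{j-1}$, which proves the claim.

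For $q\ge1$, let $f$ be the first query. Consider the points where the answer is $*$ or $\nabla_Mf=0$. There the answer takes a uniformly bounded number of values, and the first query does not affect $\Pi$. For each such value, apply the induction hypothesis to $M$.

The other points lie in the manifolds $M_y=\{a\in M: f(a)=y,\ \nabla_Mf(a)\neq0\}$, which form a semialgebraic family. For nonempty $M_y$, put $\mu(y)=\inf_{M_y}|\nabla_Mf|$. The coarea formula and the induction hypothesis bound the contribution of these points by
$$\frac{c\,\delta}{r}\int\frac{dy}{\mu(y)}.$$
We bound the integral by the talweg argument of D'Acunto and Kurdyka [19]. For $\theta>0$, select $\pi(y)\in M_y$ with $|\nabla_Mf(\pi(y))|\le\mu(y)+\theta$, semialgebraically in $y$, $\theta$ and all parameters. The curve $\pi$ is injective, so its length is uniformly bounded. Differentiating $f(\pi(y))=y$ gives $(\mu(y)+\theta)^{-1}\le|\pi'(y)|$ at all but finitely many $y$. Integrate and let $\theta\downarrow0$. This proves (5).

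If $q<N$, then $\operatorname{tr}\Pi\ge1$, so $|\Pi e_i|\ge N^{-1/2}$ for some $i$. Applying (5) to each coordinate gives (6). ∎

### B. Common Structure of the Examples

In every example, $\widehat A=-\frac12I$, $\widehat B=\widehat D=O$, and $\widehat C$ is the orthogonal projection onto $\mathcal V$. We take $S=\widehat S=O$, $\widehat R=I$ and $\widehat Q=\eta I$ with $\eta>0$.

Let $Y^\xi$ solve (1), and put $\mathcal C_K(\xi)=\|Q_K^{1/2}Y^\xi\|^2$. When $x=\xi\in\mathcal V$, the second moment of the fluctuation obeys the moment equation of (1) with zero initial value and forcing $e^{-s}\xi\xi^\top$. Integrating gives $J(\xi;K,\widehat K)=\mathcal C_K(\xi)+\eta|\xi|^2+|\widehat K\xi|^2$. So a $\gamma$-optimal pair satisfies
$$\mathcal C_K(\xi)+\eta|\xi|^2\le\gamma\big(\mathcal C_{K'}(\xi)+\eta|\xi|^2\big)\qquad\text{for all }K'\text{ and }\xi\in\mathcal V. \tag{7}$$

We specify $A,B,C,D$ by writing out (1) with $u=KY$. Unlisted coordinates are *idle*: they decay at rate $1/2$, have no noise and drive nothing. Unlisted inputs have zero columns in $B$ and $D$. Only a block $Z$ of $A$ is unknown, and it is drawn at random from a bounded set. Our bounds are uniform over deterministic methods, so by Fubini's theorem they apply to randomized ones.

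A *cascade* is a system whose blocks have Hurwitz drift and are driven, in drift and noise, only by earlier blocks. Cascades are mean-square stable. At $K=O$, each example is a cascade or a small perturbation of one. By compactness, one ball $\mathbb B$ around $O$ works for all $Z$.

We also let the method replace $Q_K$ in its objective functions by any $\Lambda\in\mathcal S^n$. An evaluation then reveals at most the restriction of $P=-\mathcal L_K^{-1}(\Lambda)$ to $\mathcal V$.

Finally, let $\Gamma_j$ be the lower triangular $j\times j$ matrix with $-1/2$ on the diagonal and $-1$ below it. Since $\Gamma_j+\Gamma_j^\top+\mathbf 1\mathbf 1^\top=O$, the components $L_0,\dots,L_{j-1}$ of $e^{\Gamma_js}\mathbf 1$ are orthonormal. They are the Laguerre functions; in particular $L_0=e^{-s/2}$ and $L_0-L_1=se^{-s/2}$. Define
$$(T_if)(s)=\int_0^sL_i(s-\sigma)f(\sigma)\,dW(\sigma).$$
Each $T_i$ raises the Wiener chaos order by one. By Itô's isometry,
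$$\langle T_if,T_jg\rangle=\delta_{ij}\langle f,g\rangle,\qquad T_if\perp\text{deterministic functions}. \tag{8}$$

### C. Two Multi-Input Examples

**Theorem 4.1.** *If $m\ge n-d$, then $\mathsf N_1\ge d(n-d)$.*

*Proof.* Let $Y=(v,z)\in\mathbb R^{n-d}\times\mathbb R^d$, and let $\mathcal V$ be the $v$-space. Take $Q=I$, $R=I$, $\eta=1$ and
$$dv=(-\tfrac12v+u+Zz)\,ds,\qquad dz=\Gamma_dz\,ds+\varepsilon\mathbf 1v_1\,dW .$$
Here $\varepsilon>0$ is small and $Z$ is uniform in the unit ball. The $(v,v)$ block of $\mathcal L_K(P)=-\Lambda$ reads
$$(K_v-\tfrac12I)^\top P_{vv}+P_{vv}(K_v-\tfrac12I)+\varepsilon^2(\mathbf 1^\top P_{zz}\mathbf 1)\,e_1e_1^\top=-\Lambda_{vv},$$
where $K_v$ is the gain from $v$ to the listed inputs. For a stabilizer, $K_v-\frac12I$ is Hurwitz. An evaluation therefore reveals only the scalar $\mathbf 1^\top P_{zz}\mathbf 1$. It is a single query, with $\kappa=(K,\Lambda)$ and $O_\kappa=\{Z:K\in\mathcal K(A)\}$.

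Let $(K,\widehat K)$ be $1$-optimal. Completing squares gives $\mathcal C_K(\xi)=\mathcal C_{K^*}(\xi)+\|(K-K^*)Y^\xi\|^2$, so (7) yields $(K-K^*)Y^\xi=0$ for $\xi\in\mathcal V$. At $s=0$ this shows that $K=K^*$ on $\mathcal V$. For $\xi=e_{v_1}$, the processes $z_j=\varepsilon T_{j-1}v_1$ are nonzero and orthogonal. Hence $K=K^*$.

With $P=P_{K^*}$, the listed rows of $K^*$ are $-[P_{vv}\ \ P_{vz}]$. The $(v,z)$ block of the Riccati equation is
$$P_{vv}Z=(\tfrac12I+P_{vv})P_{vz}-P_{vz}\Gamma_d .$$
Thus $K^*$ determines $Z$. By (6), fewer than $d(n-d)$ evaluations succeed with probability zero. ∎

In the next example the control must cancel a noise, and an inaccurate cancellation costs far more than the optimum.

**Theorem 4.2.** *Let $k,\ell\ge1$ satisfy $k\le m$, $\ell+2\le d$ and $2k+\ell+3\le n$. Then $\mathsf N_\gamma\ge k\ell$ for every $\gamma\ge1$. In particular, $\mathsf N_\gamma\ge nd/24$ if $n\ge16$, $d\ge3$ and $m\ge n/2$.*

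*Proof.* Take $y\in\mathbb R^3$, $z\in\mathbb R^\ell$ and $w,v,u\in\mathbb R^k$. Put $z_0=y_3$ and
$$\begin{aligned}dy&=\Gamma_3y\,ds,&dz_j&=-\tfrac12z_j\,ds+z_{j-1}\,dW,\\ dw&=-\tfrac12w\,ds+u\,dW,\qquad&dv&=(-\tfrac12v+w+Zz)\,ds .\end{aligned}$$
The matrix $Z=[Z_1,\dots,Z_\ell]$ is uniform in the unit ball. The running cost is $|v|^2+\eta|Y|^2+\eta|u|^2$. Let $b$ be the state with $y=\mathbf 1$ and all other coordinates zero, and let $\mathcal U$ be the span of the $w$, $v$ and idle coordinates. Since $d\ge\ell+2$, we may choose $\mathcal V$ with $b\in\mathcal V\subset\mathbb Rb\oplus\mathcal U$.

For the initial state $b$, put $\zeta=u+\sum_jZ_jz_{j-1}$. Then
$$z_j=T_0^jL_2,\qquad w=T_0u,\qquad v=(T_0-T_1)\zeta. \tag{9}$$

We first show that an evaluation reveals one scalar. Let $\mathcal W_0$ be the closed span of all words in $T_0,T_1$ applied to $L_0$ or $L_1$. Define $\mathcal W_1$ in the same way from $L_2$. By (8), $\mathcal W_0\perp\mathcal W_1$.

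Suppose that $K$ stabilizes for two values of $Z$. For $\xi\in\mathcal U$, the process $Y^\xi$ has $y=0$ and $z=0$, so it does not depend on $Z$. By induction on the chaos order, its components lie in $\mathcal W_0$. The difference of the two processes $Y^b$ has only $w$ and $v$ components, and they satisfy
$$\Delta w=T_0\Delta u,\qquad\Delta v=(T_0-T_1)\Big(\Delta u+\sum_j\Delta Z_j\,z_{j-1}\Big),\qquad\Delta u=K_w\Delta w+K_v\Delta v.$$
By the same induction, these lie in $\mathcal W_1$. Now $\xi^\top P\xi'=\mathbb E\int_0^\infty(Y^\xi)^\top\Lambda Y^{\xi'}ds$, so the only entry of $P$ on $\mathbb Rb\oplus\mathcal U$ that depends on $Z$ is $b^\top Pb$. An evaluation is thus a single query, in a scheme that does not depend on $\eta$.

Next, a $\gamma$-optimal pair locates $Z$. The feedback $u=-\sum_jZ_jz_{j-1}$ gives $v=0$ and has cost at most $\eta(\ell+5)$ from $b$. By (7)–(9), a $\gamma$-optimal pair therefore has
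$$2\|\zeta\|^2=\|v\|^2\le\gamma\eta(\ell+8)\le2\gamma n\eta .$$
Write $u=f+K_wT_0u+K_v(T_0-T_1)\zeta$, where $f=K_yy+K_zz$ does not depend on $Z$. Test this identity against $g_j=(T_0+T_1)^jL_2$. By (8),
$$\langle u,g_0\rangle=\langle f,g_0\rangle,\qquad\langle u,g_j\rangle=\langle f,g_j\rangle+K_w\langle u,g_{j-1}\rangle .$$
So $\hat Z_{j+1}:=-\langle u,g_j\rangle$ can be computed from $K$ alone. Also $\langle z_i,g_j\rangle=\delta_{ij}$ and $\|g_j\|^2=2^j$. Hence $Z_{j+1}-\hat Z_{j+1}=\langle\zeta,g_j\rangle$, and
$$|Z-\hat Z|^2\le2^\ell\gamma n\eta .$$
If $q<k\ell$, then (6) bounds the success probability by $c\,(2^\ell\gamma n\eta)^{1/2}$. This is less than $1/2$ for small $\eta$.

For the last assertion, take $\ell=\min\{d-2,\lfloor n/2\rfloor\}\ge d/3$ and $k=\lfloor(n-\ell-3)/2\rfloor\ge n/8$. ∎

### D. A Single-Input Example

A single-input gain has only $n$ entries, so we can no longer recover all the unknown parameters from it. Instead, we make the optimal gain depend on one scalar. This scalar solves an equation to which two independent blocks of unknowns contribute additively. Luo and Tsitsiklis [20] showed that finding a root of a sum of two polynomials is expensive for two processors that exchange smooth messages. We build a similar obstruction into the control problem, and we allow approximate answers and discontinuous choices of queries.

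Let $k>\ell\ge1$, $2\ell+2\le d$ and $2k+2\ell+2\le n$. Fix distinct numbers $\nu_0=\frac12,\nu_1,\dots,\nu_k$ in $(0,1)$. Take $w,v\in\mathbb R^k$, $y\in\mathbb R^2$, $z\in\mathbb R^{2\ell}$ and a scalar input $u$. Put $z_0=y_2$, $w_0=u+\mathbf 1^\top v$ and
$$\begin{aligned}dw_i&=(-w_i+w_{i-1})\,ds,&dv_i&=\big(-\nu_iv_i+(Zz)_i\big)ds,\\ dy&=\Gamma_2y\,ds+\varepsilon\mathbf 1w_k\,dW,\qquad&dz_j&=-\tfrac12z_j\,ds+z_{j-1}\,dW .\end{aligned}$$
The running cost is $u^2+w_k^2+\eta|Y|^2$. Let $\mathcal U$ be the span of the $w$, $v$ and idle coordinates, and choose $\mathcal V$ with $e_{w_1}\in\mathcal V\subset\mathcal U$. Let $b$ be the state with $y=\mathbf 1$ and all other coordinates zero. The unknown block is
$$Z=\begin{pmatrix}I_\ell&I_\ell\\ a&a'\end{pmatrix},$$
where $a,a'\in\mathbb R^{(k-\ell)\times\ell}$ are independent and uniform in the unit ball. Put $N=\ell(k-\ell)$.

For $p\in[0,1]$, consider the deterministic LQ problem obtained by deleting the noise and adding $pw_k^2$ to the cost. Let $\widetilde P(p)$ be its stabilizing Riccati solution and $\widetilde K(p)$ its optimal gain. Since $A$ is Hurwitz, these exist for all $\eta\ge0$, and they are analytic and semialgebraic in the parameters. The block $y$ is decoupled from the others in $\widetilde P$, and
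$$b^\top\widetilde Pb=2\eta,\qquad\widetilde P_{z_jz_j}=\eta+Z_j^\top H(p)Z_j .$$
Here $Z_j$ is the $j$-th column of $Z$. The matrix $H(p)\in\mathcal S^k$ does not depend on $Z$ or $j$, is nondecreasing in $p$, and is positive definite when $\eta>0$.

**Lemma 4.2.** *For small $\eta>0$, the matrices $H(p)$, $p\in[0,1]$, span $\mathcal S^k$.*

*Proof.* By continuity, it suffices to treat $\eta=0$. Let $\omega_1,\dots,\omega_k$ be the roots of $\omega^k=-1$. Put $\theta=(1+p)^{1/k}$ and $\lambda_h=\sqrt{1-\omega_h\theta}$, with positive real part. Define
$$\chi(\mu)=\prod_{h=1}^k(\mu+\lambda_h),\qquad\psi(\mu)=\frac{(\mu+1)^k}{\chi(\mu)}.$$
Then $\chi(\mu)\chi(-\mu)=(1-\mu^2)^k+1+p$. Hence $|\psi|^{-2}=1+(1+p)|\mu+1|^{-2k}$ on the imaginary axis. Both $\psi$ and $1/\psi$ are bounded in the right half-plane.

From the initial state $e_{z_j}$, the disturbance is $f=\mathbf 1^\top v=\sum_{i=0}^k\alpha_ie^{-\nu_is}$, where $Z_j\mapsto\alpha$ is linear and injective. In Laplace transforms, substitute $u+f=\psi g$. The cost becomes $\|g\|^2-2\langle\psi g,f\rangle+\|f\|^2$, and $\langle\psi g,e^{-\nu s}\rangle=\psi(\nu)\langle g,e^{-\nu s}\rangle$. Minimizing over $g$ gives
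$$Z_j^\top H(p)Z_j=\sum_{i,l=0}^k\alpha_i\alpha_l\,\frac{1-\psi(\nu_i)\psi(\nu_l)}{\nu_i+\nu_l}.$$
If the lemma fails, there is therefore a nonzero symmetric array $(c_{il})$ such that
$$\sum_{i,l=0}^k\frac{c_{il}}{\chi(\nu_i)\chi(\nu_l)}\quad\text{is constant in }\theta. \tag{10}$$

The branch points $1/\omega_h$ are distinct. By analytic continuation around them, (10) holds in the disc $|\theta|<1$ for every choice of signs of $\lambda_1,\dots,\lambda_k$. Fix $i$, and consider the point $\theta=(1-\nu_i^2)/\omega_1$ on a branch where $\lambda_1=-\nu_i$. For $h\ge2$, the number $1-\lambda_h^2$ is not a positive real there, so $\lambda_h^2\ne\nu_l^2$ for all $l$. Thus $\chi(\nu_i)$ has a simple zero at this point, while $\chi(\nu_l)\neq0$ for $l\ne i$.

Since (10) has no double pole, $c_{ii}=0$. Since it has no simple pole,
$$\sum_{l\ne i}\frac{c_{il}}{(\nu_l-\nu_i)\prod_{h\ge2}(\nu_l^2-\lambda_h^2)}\ \prod_{h\ge2}(\nu_l\mp\lambda_h)=0$$
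for all choices of signs. The $\lambda_h$ are nonzero, so the polynomials $\prod_{h\ge2}(\nu\mp\lambda_h)$ span all polynomials in $\nu$ of degree less than $k$. There are $k$ distinct nodes $\nu_l$ with $l\ne i$, so every $c_{il}$ vanishes. This is a contradiction. ∎

Fix such an $\eta$, and define
$$\Theta(p,Z)=\varepsilon^2\big[(2\ell+2)\eta+\operatorname{tr}\big(H(p)ZZ^\top\big)\big].$$
Choose $\varepsilon>0$ so small that, for all $p\in[0,1]$ and all $a,a'$ in the closed ball, we have $\Theta<1$, $\partial_p\Theta\le\frac12$ and $O,\widetilde K(p)\in\mathcal K(A)$. The last condition can be met because these closed loops are cascades at $\varepsilon=0$. The equation $p=\Theta(p,Z)$ then has a unique solution $p^*(a,a')\in(0,1)$, which is analytic and semialgebraic.

**Lemma 4.3.** *There is a polynomial $\hat p(K)$ such that, for all $\gamma$ close to $1$, every $\gamma$-optimal pair satisfies $|\hat p(K)-p^*|\le c\sqrt{\gamma-1}$, uniformly in $a,a'$.*

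*Proof.* Start from $\xi=e_{w_1}$, and suppose that $\mathcal C_K(\xi)<\infty$. The processes $z_j=\varepsilon T_0^jT_1w_k$, $j\ge0$, are orthogonal and have norm $\varepsilon\|w_k\|$. Hence $\|\widetilde P^{1/2}CY\|^2=\Theta\|w_k\|^2$. Itô's formula for $Y^\top\widetilde PY$ and completion of squares give
$$\mathcal C_K(\xi)=\xi^\top\widetilde P(p)\xi+\|(K-\widetilde K(p))Y\|^2+\big(\Theta(p,Z)-p\big)\|w_k\|^2 .$$
Take $p=p^*$. Then (7), with $K'=\widetilde K(p^*)$, gives $\|(K-\widetilde K(p^*))Y\|\le c\sqrt{\gamma-1}$.

Let $A_w$ be the $(w,w)$ block of $A$, and let $K_w$ be the gain from $w$ to $u$. Put $\Delta=K_w-\widetilde K_w(p^*)$ and $\widetilde A=A_w+e_1\widetilde K_w(p^*)$. The mean $\mathbb EY$ has only $w$ components, so Jensen's inequality gives $\|\Delta\,\mathbb Ew\|\le c\sqrt{\gamma-1}$. Moreover,
$$\tfrac{d}{ds}\mathbb Ew=\widetilde A\,\mathbb Ew+e_1\Delta\,\mathbb Ew .$$
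Hence $\mathbb Ew$ is within $c\sqrt{\gamma-1}$ of $e^{\widetilde As}e_1$ in $L^2$. The pair $(\widetilde A,e_1)$ is controllable, and $\widetilde A$ ranges over a compact set of Hurwitz matrices. For $\gamma$ near $1$, the Gramian of $\mathbb Ew$ is therefore uniformly positive definite, and $|\Delta|\le c\sqrt{\gamma-1}$.

The gain $\widetilde K_w(p)$ is optimal for the chain $w$ alone. Kalman's return difference identity [21] at frequency zero reads $(\det\widetilde A)^2=1+(1+p^*)+k\eta$. So we may take $\hat p(K)=\det(A_w+e_1K_w)^2-2-k\eta$. ∎

**Lemma 4.4.** *An evaluation is determined by whether $K\in\mathcal K(A)$, the values of eight polynomials in $a$, and the values of eight polynomials in $a'$. The polynomials have degree at most two, and their coefficients are Borel functions of $(K,\Lambda)$.*

*Proof.* The spectrum of $A_K$ does not depend on $Z$. If $A_K$ is not Hurwitz, then $K\notin\mathcal K(A)$, and we take the polynomials to be zero. Now let $K\in\mathcal K(A)$. The space $\mathcal U$ is invariant under $A_K$, the restriction does not involve $Z$, and $C=\varepsilon be_{w_k}^\top$ on $\mathcal U$. So the restriction of $P$ to $\mathcal U$ is determined by $b^\top Pb$. This number equals $\operatorname{tr}(\Lambda\Sigma)$, where $\Sigma$ is the unique solution of
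$$A_K\Sigma+\Sigma A_K^\top+C\Sigma C^\top+bb^\top=O. \tag{11}$$

Put $\phi_0=e^{A_Ks}b$, which does not depend on $Z$, and $\phi_j=e^{A_Ks}e_{z_j}$, which is an affine function of $Z_j$ alone. For scalars $\sigma,\tau_1,\dots,\tau_{2\ell}$, try
$$\Sigma=\sigma\int_0^\infty\phi_0\phi_0^\top ds+\sum_{j=1}^{2\ell}\Sigma^{(j)},\qquad\Sigma^{(j)}=\int_0^\infty\big[\sigma\phi_j\phi_j^\top+\tau_j(\phi_0\phi_j^\top+\phi_j\phi_0^\top)\big]ds .$$
Because $L_1\perp L_0$, the block of this matrix indexed by $z_0,\dots,z_{2\ell}$ is $\sigma I$. So it solves (11) exactly when
$$\sigma=1+\varepsilon^2\Sigma_{w_kw_k},\qquad\tau_j=\varepsilon\Sigma_{w_kz_{j-1}}\quad(1\le j\le2\ell). \tag{12}$$
This square linear system is nonsingular. Indeed, a solution of its homogeneous form solves (11) without the term $bb^\top$, so $\Sigma=O$ and all the scalars vanish.

For $j\ge1$, only $\phi_j$ has a $z_j$ component. Thus (12) contains the recursion
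$$\tau_{j+1}=\varepsilon\int_0^\infty e_{w_k}^\top(\sigma\phi_j+\tau_j\phi_0)\,L_0\,ds .$$
Put $\Sigma'=\sum_{j\le\ell}\Sigma^{(j)}$ and $\Sigma''=\sum_{j>\ell}\Sigma^{(j)}$. By the recursion, the four quantities
$$\tau_{\ell+1},\qquad\Sigma'_{w_kw_k},\qquad\Sigma'_{w_kz_0},\qquad\operatorname{tr}(\Lambda\Sigma')$$
are linear forms in $(\sigma,\tau_1)$. Their eight coefficients are polynomials in $a$ of degree at most two. The last three quantities, taken for $\Sigma''$, are linear forms in $(\sigma,\tau_{\ell+1})$, with six such coefficients in $a'$; we add two zero polynomials. These coefficients determine the three remaining equations for $(\sigma,\tau_1,\tau_{\ell+1})$, and hence $\operatorname{tr}(\Lambda\Sigma)$. ∎

**Theorem 4.3.** *Let $m\ge1$, $k>\ell\ge1$, $2\ell+2\le d$ and $2k+2\ell+2\le n$. There is $\gamma_0>1$, depending only on $n,m,d$, such that $\mathsf N_\gamma\ge\ell(k-\ell)/8$ for $1\le\gamma\le\gamma_0$. In particular, $\mathsf N_\gamma\ge nd/768$ for these $\gamma$ if $n\ge16$ and $d\ge4$.*

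*Proof.* Let $8q<N$, and give the method all the information in Lemma 4.4. After $i$ evaluations, let $\Pi_i$ be the orthogonal projection onto the complement of the gradients at $a$ of the $8i$ polynomials in $a$. Define $\Pi_i'$ in the same way for $a'$. Put
$$\rho_i=|\Pi_i\nabla_ap^*|,\qquad\rho_i'=|\Pi_i'\nabla_{a'}p^*|,\qquad\beta_i(r)=\sup\max\{\mathbb P(\rho_i<r),\ \mathbb P(\rho_i'<r)\},$$
where the supremum is over deterministic methods.

Once $a$ is fixed, an evaluation consists of nine queries about $a'$. Eight are polynomials, and the ninth is the zero function on the open set where $K$ stabilizes. We regard $a$ as a parameter of the scheme and of the family $p^*(a,\cdot)$. Then (5) shows that every Borel function $\hat g$ of $a$ and the first $i$ answers satisfies
$$\mathbb P(|p^*-\hat g|\le\delta)\le\beta_i(r)+c\,\delta/r. \tag{13}$$
The same holds with $a$ and $a'$ exchanged.

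We claim that $\beta_i(r)\to0$ as $r\to0$, for every $i\le q$. For $i=0$, it suffices to show that the analytic map $\nabla_ap^*$ is not identically zero. If it were, then $\Theta(p,Z)$ would be constant in $a$ for some fixed $p$ and $a'$. This is impossible because $H(p)>0$.

Assume the claim for some $i<q$. The first $i$ answers determine the next eight polynomials in $a$, and $8(i+1)<N$. So we can choose a unit vector $e$ in the range of $\Pi_{i+1}$ as a Borel function of $a$ and the first $i$ answers. Implicit differentiation and $0\le\partial_p\Theta\le\frac12$ give
$$\rho_{i+1}\ge|\partial_ep^*|\ge\varepsilon^2\big|\operatorname{tr}\big(H(p^*)M\big)\big|,\qquad M=\begin{pmatrix}O&e^\top\\ e&ea^\top+ae^\top\end{pmatrix}.$$
The matrices $M$ lie in a compact set that excludes zero. By Lemma 4.2, none of the analytic functions $p\mapsto\operatorname{tr}(H(p)M)$ vanishes identically.

The set $\{p\in[0,1]:\varepsilon^2|\operatorname{tr}(H(p)M)|<r'\}$ is a union of at most $c_0$ intervals, with $c_0$ uniform by semialgebraicity. Their lengths are at most some $\delta(r')$ that tends to zero with $r'$, uniformly in $M$. Otherwise, by compactness, one of these analytic functions would vanish on an interval.

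If $\rho_{i+1}<r'$, then $p^*$ lies in one of these intervals. Their midpoints depend only on $a$ and the first $i$ answers, so (13) gives
$$\mathbb P(\rho_{i+1}<r')\le c_0\big(\beta_i(r)+c\,\delta(r')/r\big).$$
The same bound holds for $\rho_{i+1}'$. Letting $r'\to0$ and then $r\to0$ proves the claim for $i+1$.

By Lemma 4.3 and (13), for $\gamma>1$ close to $1$ the output is $\gamma$-optimal with probability at most
$$\beta_q(r)+c\sqrt{\gamma-1}/r .$$
Choose $r$, and then $\gamma_0>1$, so that this is less than $1/2$. Since $\mathsf N_\gamma$ is nonincreasing in $\gamma$, the first assertion follows.

For the second, take $\ell=\min\{\lfloor d/2\rfloor-1,\lfloor n/8\rfloor\}$ and $k=\lfloor n/2\rfloor-\ell-1$. Then $\ell\ge d/12$ and $k-\ell\ge n/8$. ∎

Combining Theorem 3.1 with Theorems 4.1–4.3 gives the following.

**Corollary 4.1.** *Let $n\ge16$ and $4\le d<n$. Then $\mathsf N_1=\Theta(nd)$ for every $m\ge1$. If $m\ge n/2$, then $\mathsf N_\gamma=\Theta(nd)$ for every $\gamma\ge1$. The implied constants are absolute. If $m\ge n-d$, $d\to\infty$ and $d/n\to0$, then $\mathsf N_1=(1+o(1))\,nd$.*

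We do not determine the order of $\mathsf N_1$ when $d\le3$ and $m$ is small, or the number of evaluations needed at a fixed accuracy under a fixed bound on the conditioning.
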